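# When One Vote Matches the Score: The Quadratic Price of Every Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

`Pref-MH` samples from a judge-induced distribution using only Bradley–Terry votes, and its acceptance rule is optimal once the proposal is fixed. This leaves open how many votes a sample must cost, and whether a different sampler, or access to numerical scores, could do much better. We answer both questions, up to logarithmic factors, for concave scores on a $d$-dimensional Gaussian latent space. Our main result is that every algorithm needs $\widetilde\Omega(md^2)$ votes to produce $m$ effective samples, for $m$ as large as $\exp(d^{1/100})$. The bound holds even if the algorithm can read the score to high precision. It also holds for sampling a well-rounded convex body from membership queries, so no polynomial amount of preprocessing can break the quadratic per-sample cost of geometric random walks. Conversely, after a polynomial warm-up, `Pref-MH` with one vote per step and an adapted Gaussian proposal spends $\widetilde O(d^2)$ votes per effective sample. It is therefore optimal among all samplers. On targets with condition number $\kappa$, the same chain spends $\widetilde O(d\sqrt\kappa)$ votes, improving on the usual random-walk bound $\widetilde O(d\kappa)$.

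## 1 Introduction

Many generative tasks call for samples from a base model reweighted toward a property that can only be assessed by a judge. Smogorghevski, Rosenfeld and Romano [1] showed that binary comparisons suffice for this purpose. Under the Bradley–Terry (BT) model [2], their sampler `Pref-MH` has exactly the desired stationary law. Its acceptance rule also dominates every other exact reversible rule with the same proposal and vote budget.

That optimality concerns a single transition, whereas a user pays for all the votes. Indeed, [1] ends by identifying the annotation burden as the obstacle to human judges, and by asking for better proposals. Other remedies are conceivable. One could abandon Markov chains, ask the judge for numerical scores, or train a surrogate on early votes and draw later samples from it cheaply.

This leads to the question we study: *what is the smallest number of votes per sample, over all algorithms, when many samples are needed?*

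We consider log-concave targets, the standard benchmark for sampling algorithms. Here the question has a classical counterpart. After preprocessing, random walks sample a convex body with $\widetilde O(d^2)$ membership queries per sample [3, 5, 6]. To our knowledge, no lower bound was known to show that this cost must keep being paid.

### Preview of the results and key contributions

We begin with the proposal (Section 3.1). We take Gaussian steps shaped by an estimated covariance, at a randomly chosen scale, and request one vote per step. The resulting chain needs $\widetilde O(d^2)$ votes per effective sample, and $\widetilde O(d\sqrt\kappa)$ on smooth targets (Thms. 1 and 2).

Our key contribution is the matching impossibility result (Thm. 3). Every algorithm needs $\widetilde\Omega(d^2)$ queries per sample, however many polynomially many samples it has already produced. The algorithm may be adaptive, have unlimited computation, and see pointwise scores. The proof rests on a new multiparty communication bound for finding many long vectors in a random polytope.

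Together, these results determine the cost of a sample (Cor. 1). In the worst case over concave scores, one-vote `Pref-MH` cannot be beaten by more than logarithmic factors, even by surrogate learning or by score-based sampling.

**Related work.** Fotakis, Kalavasis and Tzamos [7] sample perfectly from comparisons on a finite set. With exact oracles, quadratic upper bounds are known for the ball walk, In-and-Out and hit-and-run [3, 6, 8], and for log-concave densities [9]. For condition number $\kappa$, random-walk Metropolis costs $\widetilde O(d\kappa)$ evaluations [10]. The proximal bouncy particle sampler uses $\widetilde O(d^{1/4}\sqrt\kappa)$ gradients from a warm start [11], or $\widetilde O(d^{5/4}\sqrt\kappa)$ evaluations by finite differences.

The closest lower bounds are nearly quadratic ones for volume computation [12] and zeroth-order convex optimization [13], and bounds for Gaussian sampling [14]. Optimization bounds carry over to a first sample from a sharply peaked target, and we do not claim novelty for a quadratic bound on that first sample. However, these hard instances are specified by polynomially many parameters. Once the parameters are learned, further samples need no queries. Our bound applies to the later samples too. Appx. A credits the techniques we use.

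## 2 Problem Setup and Background

The base distribution is $p_0=\mathcal N(0,I_d)$ with $d\ge2$, as in the latent-space experiment of [1]. The judge has an unknown score $s$, and the target is
$$\pi(x)=e^{-f(x)}\propto p_0(x)e^{s(x)}.$$
A *vote* on a pair $(x,x')$ favors $x'$ with probability $\sigma(s(x')-s(x))$, where $\sigma(u)=1/(1+e^{-u})$. Votes are independent.

For $L\ge1$, let $\mathcal S_L$ be the class of concave $L$-Lipschitz scores with $\sup s\le s(0)+d$. The last condition keeps the target within distance $O(\sqrt d)$ of the origin.

**Effective samples.** A sampler outputs a finitely supported probability measure $\hat\mu$. It has *effective sample size* $m$ if
$$\mathbb E\Big(\int\varphi\,d\hat\mu-\int\varphi\,d\pi\Big)^2\le\frac1m\qquad\text{for every measurable }\varphi:\mathbb R^d\to[-1,1].$$
The empirical measure of $m$ independent draws has this property. The definition also allows correlated and weighted samples.

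**One-vote `Pref-MH`.** For a symmetric proposal, the rule of [1] with a single vote is as follows. If the vote favors the proposal $x'$, move there with probability $\min\{1,p_0(x')/p_0(x)\}$. Otherwise stay at $x$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $G\sim\mathcal N(0,I_d)$. Tildes hide powers of $\log(md)$, and of $\log\kappa$ where $\kappa$ appears.

## 3 Proposed Method: Optimal Sampling from Preference Votes

### 3.1 A proposal that adapts to the target

> **Algorithm 1: One-vote `Pref-MH` with an adapted proposal**
>
> **Require:** Lipschitz bound $L$, number of steps $T\ge3$.
>
> 1. *Warm-up.* Run independent copies of lazy one-vote `Pref-MH` from $p_0$, with proposal $\mathcal N(x,cI_d/(L^2d))$. Let $\widehat\Sigma$ be the empirical covariance of their endpoints. Let $x^{(0)}$ be the endpoint of one further copy.
> 2. Set $I=\lceil C\log(Td)\rceil$. For $i=0,\dots,T-1$:
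>    - Draw $h$ uniformly from $\{2^{-1},\dots,2^{-I}\}$ and propose $x'\sim\mathcal N(x^{(i)},h^2\widehat\Sigma)$.
>    - Obtain $x^{(i+1)}$ by the one-vote rule.
> 3. **Return** the empirical measure of $x^{(1)},\dots,x^{(T)}$.

Let $\Sigma$ be the covariance of $\pi$. The cost of the chain is governed by
$$\Gamma=\mathbb E_\pi\big|\Sigma^{1/2}\nabla f\big|,$$
which plays the role of the surface-to-volume ratio of the target in isotropic position.

**Theorem 1 (Votes per effective sample).** *For every $s\in\mathcal S_L$, Algorithm 1 with a warm-up of $(Ld\log T)^C$ votes has effective sample size at least*
$$\frac{T}{C(\Gamma^2+d)\log^3(Td)}.$$

The proof is given in Appx. B.1.

**Theorem 2 (Quadratic and square-root bounds).** *For every $s\in\mathcal S_L$ we have $\Gamma^2\le Cd^2$. If $\nabla f$ is $\kappa$-Lipschitz, then also $\Gamma^2\le Cd\sqrt\kappa\,\log^C(d\kappa)$.*

The proof is given in Appx. B.2.

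The second bound does not say that preconditioning reduces the condition number. It says that, after preconditioning, large curvature can occur only rarely or in few directions. The chain benefits from this without knowing $\kappa$.

### 3.2 Impossibility of subquadratic sampling

We now allow arbitrary algorithms and give them a second oracle. Put $k=\lceil\log(md)\rceil$. A *score query* at $x$ returns $s(x)$ rounded up to a multiple of $e^{-k^2}$. This precision is finer than any inverse polynomial in $md$.

**Theorem 3 (Every sample costs nearly $d^2$ queries).** *Let $d\ge C$ and $1\le m\le\exp(d^{1/100})$. Consider a randomized adaptive algorithm in either of the following models.*

- *(a) It samples $\pi$ for every $s\in\mathcal S_{d^2}$, using votes and score queries.*
- *(b) It samples the uniform law $\pi$ on every convex body $K$ with $B(0,1)\subseteq K\subseteq B(0,\sqrt d)$, using membership queries.*

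*Suppose that $m\ge10^5$ and the algorithm has effective sample size $m$, or that it outputs $m$ points whose joint law is within total variation $1/4$ of $\pi^{\otimes m}$. Then on some instance its expected number of queries is at least*
$$\frac{md^2}{\log^C(md)}.$$

The proof is given in Appx. B.3–B.5.

All queries are counted together, so the algorithm may share work among samples in any way. Since $m$ can be an arbitrarily large polynomial, the theorem also covers algorithms that first receive polynomially many free queries, for instance to round the target or train a surrogate.

The hard instance is built from a random polytope with superpolynomially many facets. Along the direction of a typical sample, the polytope extends unusually far. A random direction would meet $\widetilde\Omega(d)$ facets before getting that far. We give each facet to a separate player and simulate the oracle by public messages. To certify one such direction, $\widetilde\Omega(d)$ players must each reveal $\widetilde\Omega(d)$ bits, and for $m$ directions the number of such players is multiplied by $m$.

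The main difficulty is that the algorithm chooses its directions after hearing the players. A union bound over all directions is too expensive. We instead blur the directions with large Gaussian noise, which makes the union bound affordable, and undo the blur by a backward heat flow. This deconvolution is very unstable pointwise. We show that it is stable when averaged over the remaining inputs of any player who has revealed little.

### 3.3 Optimality

**Corollary 1 (Optimality among all samplers).** *Let $d\ge C$ and $d^C\le m\le\exp(d^{1/100})$. The worst-case number of votes needed for effective sample size $m$ on $\mathcal S_{d^2}$ is $\widetilde\Theta(md^2)$. Algorithm 1 attains this bound, and allowing score queries does not change it.*

This follows from Theorems 1–3, since the warm-up is of lower order in this range.

## 4 Discussion

For concave scores, the long-run annotation burden is now determined up to logarithms. Choosing the proposal well is enough to reach the optimum, and one vote per step suffices. Any larger saving must use additional structure, as the smoothness bound in Theorem 2 does.

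The results are theoretical, and the logarithmic powers and dimension threshold in Theorem 3 are large. We have not optimized the warm-up. The upper bound assumes the BT model and concerns effective samples, which need not be jointly close to independent. The lower bound does not cover scores reported with infinite precision. We also leave open whether $d\sqrt\kappa$ is the optimal long-run cost when $\kappa$ is much smaller than $d^2$.

## A Additional Related Work

**Metropolis chains.** Covariance-adapted proposals are due to [15]. Our upper bound follows the isoperimetric method of [3, 4, 10]. Replacing the target by a smoothed log-concave minorant is an idea of Lovász and Vempala [4], and the passage from a weak Poincaré inequality to variance decay follows [16]. The square-root bound uses the Gaussian comparison of [17].

**Lower bounds.** Polytopes with many random facets are classical extremal examples [18]. The communication complexity of optimization with distributed constraints is studied in [19], and [13] also analyzes adaptive queries to a maximum of random linear forms. Gaussian perturbation as a substitute for a union bound comes from PAC-Bayes analysis [20]. Our test functions in Appx. B.5 are random Fourier features [21]. The new step is the deconvolved product potential in Appx. B.4.

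## B Mathematical Proofs

We use Prékopa's theorem, which says that marginals of log-concave functions are log-concave, and the following results.

- **Isoperimetry [5].** Let $\rho$ be a log-concave probability measure with covariance at most $a^2I_d$, and let $\psi=c/(a\sqrt{\log d})$. Every measurable partition $E_1,E_2,E_3$ satisfies $\rho(E_3)\ge\psi\operatorname{dist}(E_1,E_2)\min\{\rho(E_1),\rho(E_2)\}$.
- **Level sets [4, Thm. 5.14].** If $e^{-f}$ is an isotropic log-concave density, then $f\le\min f+C_0d$ on $B(0,1/9)$, for a universal $C_0$.
- **Gaussian comparison [17].** If $X$ is isotropic and log-concave, then $\mathbb E\|G\|\le C\log^C(d)\,\mathbb E\|X\|$ for the gauge of any convex body with $0$ in its interior. This is used only for the square-root bound.
- **Šidák's inequality [23].** A centered Gaussian vector satisfies $\mathbb P(|X_i|\le c_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le c_i)$.
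- **Hypercontractivity [24].** If $F=\sum_pF_p$ is a Wiener chaos expansion and $q\ge2$, then $\|F\|_q^2\le\sum_p(q-1)^p\|F_p\|_2^2$.

### B.1 Proof of Theorem 1

Since $f$ is $1$-strongly convex, $\Sigma\preceq I_d$ and $\mathbb E_\pi|X-x^*|^2\le d$, where $x^*$ is the mode. Also $|x^*|^2/2\le s(x^*)-s(0)\le d$. Hence $\mathbb E_\pi|X|^2\le6d$.

For a symmetric proposal $q$, the probability flow of the one-vote rule is
$$Q(x,z)=\pi(x)\,q(z\mid x)\min\Big\{1,\frac{p_0(z)}{p_0(x)}\Big\}\,\sigma(s(z)-s(x)).$$
It is symmetric in $(x,z)$. The Dirichlet form is $\mathcal E(g)=\frac12\iint(g(x)-g(z))^2Q(x,z)$. Call a pair *tame* if $p_0(x)/p_0(z)$ or $e^{s(x)-s(z)}$ lies in $[1/2,2]$. Since $\sigma(u)\ge\frac12\min\{1,e^u\}$, tame pairs satisfy
$$Q(x,z)\ge\tfrac14q(z\mid x)\min\{\pi(x),\pi(z)\}.\tag{1}$$

**Lemma 1.** *Let $q(\cdot\mid x)=\mathcal N(x,\Xi)$ with $\Xi\succeq h^2\Sigma/2$ and $h\le1$. Let $\rho\le\pi$ be a log-concave function with $\int\rho\ge1/4$. Suppose that whenever $\rho(x)>0$, a proposal $z$ from $x$ satisfies*
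$$\mathbb P(\pi(z)\ge\rho(x))\ge1/4,\qquad\mathbb P((x,z)\text{ is tame})\ge0.98.$$
*Then $\min_a\int(g-a)^2\rho\le Ch^{-2}\log(d)\,\mathcal E(g)$ for every bounded $g$.*

*Proof.* Use coordinates in which $\Xi=I_d$. The normalization of $\rho$ has covariance at most $4\Sigma\preceq8h^{-2}I_d$. Isoperimetry therefore holds with $\psi=ch/\sqrt{\log d}$. On $\{\rho>0\}$ define
$$R(x)^2=\mathbb E_z\big[(g(z)-g(x))^2\,;\ \pi(z)\ge\rho(x),\ (x,z)\text{ tame}\big].$$
By (1), $\int R^2\rho\le8\mathcal E(g)$.

Suppose $|x-y|\le1/10$ and $\rho(x)\ge\rho(y)>0$. The two proposal laws are within total variation $0.04$. Restrict their pointwise minimum to those $z$ that are tame with both points and satisfy $\pi(z)\ge\rho(x)$. The resulting measure has mass at least $0.25-0.04-0.04>1/9$. The triangle inequality in its $L^2$ space gives
$$|g(x)-g(y)|\le3R(x)+3R(y).$$
Thus, for every $\tau$, the sets $\{g-3R>\tau\}$ and $\{g+3R<\tau\}$ are at distance at least $1/10$.

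Subtract a $\rho$-median from $g$. For $\tau>0$, isoperimetry gives
$$\rho(g>\tau)\le(1+10/\psi)\,\rho(|g-\tau|\le3R).$$
The same bound holds for $\rho(g<\tau)$ when $\tau<0$. Integrating against $2|\tau|\,d\tau$,
$$\int g^2\rho\le12(1+10/\psi)\int R(|g|+3R)\rho.$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 2.** *Let $\Xi=h^2\widehat\Sigma$, where $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$. Put $B=\Gamma^2+d$ and suppose $h^2B\le c$. Then there is a function $\rho$ as in Lemma 1 with $\int\rho\ge1-Ch^2B$.*

*Proof.* Let $\xi\sim\mathcal N(0,\Xi)$ and, for a small constant $c_1$, let
$$\mathcal C=\{(x,u):\ u\ge f(x),\ \ \mathbb P_\xi(f(x+\xi)\le u)\ge1/4,\ \ |x|\le c_1/h\}.$$
This set is convex by Prékopa's theorem, so $\rho(x)=\int1_{\mathcal C}(x,u)e^{-u}du$ is log-concave. Each nonempty fiber is a ray $[u_0,\infty)$, and then $\rho(x)=e^{-u_0}$. This gives $\rho\le\pi$ and the first condition of Lemma 1. For $|x|\le c_1/h$,
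$$\mathbb E\Big|\log\frac{p_0(x)}{p_0(x+\xi)}\Big|\le\sqrt2c_1+h^2d,$$
so Markov's inequality gives the second condition.

To bound the missing mass, let $(X,U)$ have density $e^{-u}1\{u\ge f(x)\}$. The function $O(\xi)=\int\min\{\pi(x),\pi(x+\xi)\}dx$ is even and log-concave, with $O(0)=1$. Hence $O(2\xi)\le O(\xi)^2$.

Fix $\xi$. Each of the events $\{f(X\pm\xi)\le U\}$ has probability $O(\xi)$. By convexity of $f$, their intersection has probability $O(2\xi)$. Neither occurs with probability
$$1-2O(\xi)+O(2\xi)\le(1-O(\xi))^2.$$
If $(X,U)$ violates the middle constraint in $\mathcal C$, then neither occurs with probability at least $1/2$ over $\xi$. Therefore
$$1-\int\rho\le2\,\mathbb E(1-O(\xi))^2+6dh^2/c_1^2.$$
Finally, $1-O(\xi)$ is the total variation distance between $\pi$ and its translate, so it is at most $\frac12\mathbb E_\pi|\langle\nabla f,\xi\rangle|$. Minkowski's inequality gives $\mathbb E(1-O(\xi))^2\le h^2\Gamma^2$. ∎

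**The warm-up.** Let $\xi\sim\mathcal N(0,cI_d/(L^2d))$. With probability at least $0.99$ we have $L|\xi|\le1/2$, and then $(x,x+\xi)$ is tame. If also $\langle x,\xi\rangle\le0$, then $\pi(x+\xi)\ge\pi(x)/4$. Lemma 1 with $\rho=\pi/4$ thus gives a spectral gap of at least $c/(L^2d\log d)$.

Gaussian concentration gives $1+\chi^2(p_0\|\pi)=\mathbb E_{p_0}e^s\,\mathbb E_{p_0}e^{-s}\le e^{L^2}$. The lazy chain therefore reaches total variation $\varepsilon$ in $(Ld)^C\log(1/\varepsilon)$ steps. Log-concave laws have subexponential marginals, so $(d\log T)^C$ independent draws give $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$ with probability at least $1-1/T$. At a cost of $C/T$ in mean squared error, we may assume that these inequalities hold and that $x^{(0)}\sim\pi$ independently of $\widehat\Sigma$.

**The main run.** Let $P$ be its kernel and $\mathcal E$ its Dirichlet form. The Dirichlet form at each single scale is at most $I\mathcal E$. For $|g|\le1$, Lemmas 1 and 2 give
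$$\operatorname{Var}_\pi g\le C_1\big(Ih^{-2}\log(d)\,\mathcal E(g)+h^2B\big)$$
at every available scale with $C_1h^2B\le1$, for a universal $C_1\ge2$.

Write $V=\operatorname{Var}_\pi g$ and suppose $V\ge1/T$. Since $B\le Cd^2$ by Theorem 2, some available $h$ has $V/8<C_1h^2B\le V/2$. It follows that
$$V^2\le A\,\mathcal E(g),\qquad A=CBI\log d.$$

Fix $|\varphi|\le1$ and set $g_\tau=e^{-\tau(\mathrm{Id}-P)}\varphi$ and $V(\tau)=\operatorname{Var}_\pi g_\tau$. Then $|g_\tau|\le1$ and $V'=-2\mathcal E(g_\tau)$, so $V(\tau)\le\max\{1/T,A/\tau\}$. Let $\mu_\varphi$ be the spectral measure of the centered $\varphi$ for $\mathrm{Id}-P$. The variance of the $T$-step average is at most
$$\int\min\Big\{1,\frac2{T\lambda}\Big\}\,d\mu_\varphi(\lambda)\le\frac CT\int_0^TV(\tau)\,d\tau\le\frac{CA\log T}T.$$
This proves the theorem. ∎

### B.2 Proof of Theorem 2

Pass to isotropic coordinates, so that $\Gamma=\mathbb E|\nabla f(X)|$. Since $\Sigma\preceq I_d$, this does not increase the Lipschitz constant of $\nabla f$. Integration by parts gives $\mathbb E\langle\nabla f(X),X-y\rangle=d$ for every $y$. By convexity, $\mathbb Ef(X)\le\min f+d$.

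Apply the tangent inequality at $x$ to the point $\nabla f(x)/(9|\nabla f(x)|)$. The level-set bound gives
$$|\nabla f(x)|/9\le C_0d+\langle\nabla f(x),x\rangle.$$
Taking expectations proves $\Gamma\le Cd$.

For the second claim, let $K=\{f\le\min f+(C_0+1)d\}$. Its gauge is $9$-Lipschitz, and convexity gives $\|x\|_K\le1+(f(x)-\min f)/d$. Thus $\mathbb E\|X\|_K\le2$. By Gaussian comparison and concentration, $\mathbb P(G/\Lambda\notin K)\le\kappa^{-2}$ for some $\Lambda=C\log^C(d\kappa)\ge1$. Smoothness gives $f(y)-\min f\le2C_0d+\kappa|y|^2$. Cauchy–Schwarz then yields
$$\mathbb Ef(G/\Lambda)\le\min f+Cd.$$

Let $\mathsf h$ denote differential entropy, so $\mathsf h(X)=\mathbb Ef(X)$. Put $\lambda=\Lambda/\sqrt\kappa$ and $Y=(X+\lambda G/\Lambda)/(1+\lambda)$, with $G$ independent of $X$. Gibbs' inequality and convexity give $\mathsf h(Y)\le\mathbb Ef(Y)\le\mathsf h(X)+C\lambda d$. Undoing the scaling,
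$$\mathsf h(X+G/\sqrt\kappa)-\mathsf h(X)\le C\Lambda d/\sqrt\kappa.\tag{2}$$

Let $e^{-f_\tau}$ be the density of $X+\sqrt\tau G$. We have $0\preceq\nabla^2f_\tau\preceq\kappa I_d$ (see [11, Prop. 2.1]). Its Fisher information is $J_\tau=\mathbb E\operatorname{tr}\nabla^2f_\tau$. Along the heat flow, $\mathsf h'=J_\tau/2$ and
$$J_\tau'=-\mathbb E\|\nabla^2f_\tau\|_{\rm HS}^2\ge-\kappa J_\tau$$
(see [22] for the identities). The left side of (2) is therefore at least $J_0/(4\kappa)$. Hence $\Gamma^2\le J_0\le C\Lambda d\sqrt\kappa$. ∎

### B.3 The hard instances

For the rest of the paper, set
$$k=\lceil\log(md)\rceil,\qquad t=4k,\qquad N=\lceil d\,t^{-4}e^{t^2/2}\rceil.$$
Under the hypotheses of Theorem 3, $t$ exceeds any required constant and $d\ge t^{50}$.

Draw $a_1,\dots,a_N$ independently from $\gamma=\mathcal N(0,I_d)$, and write $\|x\|_A=\max_i|\langle a_i,x\rangle|$. The two instances are
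$$s_A(x)=-\max\big\{(d/t)\|x\|_A,\ d^2(|x|-4)\big\},\qquad K_A=\{x:\|x\|_A\le t\}.$$
Write $\theta(x)=x/|x|$, with an arbitrary convention at $0$. Call a unit vector $\theta$ *deep* if $\|\theta\|_A\le t$.

**Lemma 3.** *With probability at least $0.99$ over $A$, the following hold. All $|a_i|\le2\sqrt d$, the score $s_A$ belongs to $\mathcal S_{d^2}$, and $B(0,1)\subseteq(2\sqrt d/t)K_A\subseteq B(0,\sqrt d)$. For either target, independent samples $X,X'$ satisfy*
$$\mathbb P(\theta(X)\text{ is not deep})\le200e^{-d/(2t^2)},\qquad\mathbb P(\langle\theta(X),\theta(X')\rangle>1/2)\le200^2e^{-d/10}.$$

*Proof.* Except with probability $Ne^{-\sqrt d/2}$, all $|a_i|\le\sqrt d+d^{1/4}$. For a fixed unit vector $\theta$,
$$\mathbb P(\|\theta\|_A\le0.995t)\le\exp\big(-cd\,t^{-5}e^{0.004t^2}\big)\le e^{-d^2}.$$
A union bound over a $1/d$-net of size $(3d)^d$ shows that $\|\theta\|_A\ge0.99t$ for every unit $\theta$, with probability tending to one. Fix $A$ satisfying these two events. They imply the claims about $s_A$ and the inclusions.

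Let $\nu_0$ be the uniform law on the sphere. The direction of a uniform point of $K_A$ has law
$$d\nu=\mathcal Z^{-1}(t/\|\theta\|_A)^d\,d\nu_0,$$
where $\mathcal Z$ normalizes. By Šidák's inequality and the Gaussian tail bound,
$$\mathbb P\big(|\langle a_i,G\rangle|\le(t-2/t)|a_i|\ \ \forall i\big)\ge e^{-Cd/t^5}.$$
The event $|G|<\sqrt d\,(1-1/(2t^2))$ has the much smaller probability at most $e^{-d/(16t^4)}$. On the first event minus the second, $\|\theta(G)\|_A\le t-1/t$. Hence
$$\mathcal Z\ge e^{d/t^2}\cdot\tfrac12e^{-Cd/t^5}\ge e^{d/(2t^2)}.$$
So non-deep directions have $\nu$-mass at most $e^{-d/(2t^2)}$. Also $d\nu/d\nu_0\le0.99^{-d}$, while a cap $\{\langle\theta,\theta'\rangle>1/2\}$ has $\nu_0$-mass at most $e^{-d/8}$. This proves both bounds for $K_A$.

The density $\pi_0\propto e^{-(d/t)\|x\|_A}$ also has direction law $\nu$. Under it, $\|X\|_A/t$ has mean $1$, so $|X|\le3$ with probability at least $1/2$. The function $e^{s_A(x)-|x|^2/2}$ is at most $e^{-(d/t)\|x\|_A}$ everywhere, and at least $e^{-4.5}$ times that on $B(0,3)$. Thus the target of $s_A$ is at most $200\pi_0$, which proves the remaining case. ∎

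### B.4 A communication lower bound

Player $i$ holds $a_i$. A *protocol* is a finite binary tree in which each internal node asks one player whether its input lies in a specified measurable set. The inputs reaching a node $v$ form a product $B_1(v)\times\dots\times B_N(v)$, of probability $P(v)=\prod_i\gamma(B_i(v))$. Each internal node splits one factor into two parts.

Fix $1\le n\le m$. Call unit vectors $\theta_1,\dots,\theta_n$ *separated* if their pairwise inner products are at most $1-1/k$. A leaf $v$ is *certifying* if there are $n$ separated vectors such that $\langle a,\theta_l\rangle\le t$ for all $l$, all $i$, and all $a\in B_i(v)$.

**Proposition 1.** *Let $b=nd^2/(20t^{40})$. A protocol of depth at most $e^{2t^2}$ with at most $e^b$ leaves reaches a certifying leaf with probability at most $1/50$.*

We use the parameters
$$M=d/t^7,\qquad D=M/10,\qquad j=d/t^{33},\qquad r=t^2,\qquad\Omega=4t^3,\qquad\zeta=e^{-t^2}.$$
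Note that $b=nMj/20$ and $n\le e^{t/4}$.

**A smooth test for violated constraints.** With $\operatorname{sinc}u=\sin(u)/u$, define
$$\chi(z)=\operatorname{sinc}(t(z-t)-2),\qquad w=\chi^{2r},\qquad\widetilde w=\max\{w,4^{-r}\}.$$
Then $0\le w\le1$, and $w(z)\le4^{-r}$ for $z\le t$. Also $w\ge2/3$ on an interval of length $2/t^2$ inside $[t,t+3/t]$. Its standard Gaussian mean $\bar w$ therefore satisfies
$$\bar w\ge ct^{-2}e^{-t^2/2},\qquad N\bar w\ge M.\tag{3}$$

Since $\operatorname{sinc}u=\int_0^1\cos(\omega u)\,d\omega$, we have $|\chi^{(p)}|\le t^p$. The derivative $w^{(p)}$ is a sum of $(2r)^p$ products, each with at least $2r-p$ undifferentiated factors. Each product is at most $t^p\max\{|\chi|,1/2\}^{2r-p}\le(2t)^p\widetilde w$. Hence $|w^{(p)}|\le\Omega^p\widetilde w$.

For $z\in\mathbb R^n$, put $S=\sum_lw(z_l)$ and $\widetilde S=\sum_l\widetilde w(z_l)$, and define
$$g=1-S+S^2/2,\qquad\widetilde g=\widetilde S+\widetilde S^2/2.$$
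The function $g$ equals $1$ when no constraint is violated and has mean slightly below $1$. It is always at least $1/2$, however many constraints are violated. The Leibniz rule gives
$$\|\nabla^pg\|_{\rm HS}\le(2\Omega)^p\widetilde g\quad(p\ge1),\qquad\widetilde g\le\min\{2n^2,\ S+S^2/2+\zeta\}.\tag{4}$$

**Deconvolution.** We can write $g(z)=\int e^{i\langle\omega,z\rangle}\hat g(d\omega)$, where $\hat g$ is a finite complex measure supported in $\{|\omega|\le\Omega\}$. For $Y\in\mathbb R^{d\times n}$ define
$$F_Y(a)=\int\exp\Big(i\langle\omega,Y^\top a\rangle+\frac{|\omega|^2|a|^2}{2D}\Big)\hat g(d\omega),\qquad H_Y(B)=\int_BF_Y\,d\gamma.$$
These quantities are real, and $F_Y$ is integrable because $\Omega^2<D$. For each $Y$, the set function $H_Y$ is additive.

**Lemma 4 (Stability on every set).** *Fix $\Theta\in\mathbb R^{d\times n}$ and a measurable $B\subseteq\mathbb R^d$. Let $Y=\Theta+Z/\sqrt D$, where $Z$ has independent standard Gaussian entries. With probability at least $1-e^{-3t^2}$,*
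$$\Big|H_Y(B)-\int_Bg(\Theta^\top a)\,d\gamma\Big|\le\frac1{10}\int_B\widetilde g(\Theta^\top a)\,d\gamma+e^{-2j}.\tag{5}$$

*Proof.* Put $v=i\,a\omega^\top/\sqrt D$, and let the dot denote the bilinear entrywise product. The integrand defining $F_Y(a)$ is
$$e^{i\langle\omega,\Theta^\top a\rangle}\cdot e^{Z\cdot v-v\cdot v/2}.$$
The second factor is a Wick exponential, with mean $1$. The degree-$p$ chaos components of two such exponentials have expected product $(v\cdot v')^p/p!$. Therefore $\mathbb EF_Y(a)=g(\Theta^\top a)$, and the degree-$p$ components $F_p(a)$ satisfy
$$\mathbb E[F_p(a)F_p(a')]=\frac1{p!}\Big(\frac{\langle a,a'\rangle}D\Big)^p\big\langle\nabla^pg(\Theta^\top a),\nabla^pg(\Theta^\top a')\big\rangle.$$
Let $q=3t^2$ and $\beta=4q\Omega^2/D=1920t^{15}/d$. Hypercontractivity and (4) give
$$\|H_Y(B)-\mathbb EH_Y(B)\|_q^2\le\iint_{B\times B}\widetilde g(\Theta^\top a)\,\widetilde g(\Theta^\top a')\big(e^{\beta|\langle a,a'\rangle|}-1\big)\,d\gamma\,d\gamma.$$

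Split the integral at $|\langle a,a'\rangle|=u:=d/t^{16}$. Since $\beta u\le10^{-3}$, the part below $u$ is at most $(0.032\int_B\widetilde g\,d\gamma)^2$.

For the other part, take $\lambda=u/(2d)\ge\beta$. Independent Gaussian vectors satisfy $\mathbb Ee^{\lambda\langle a,a'\rangle}=(1-\lambda^2)^{-d/2}\le e^{\lambda^2d}$. Hence
$$\mathbb E\big[e^{\beta|\langle a,a'\rangle|};\,|\langle a,a'\rangle|>u\big]\le2e^{\beta u}e^{\lambda^2d-\lambda u}\le3e^{-d/(4t^{32})}.$$
This part is therefore at most $12n^4e^{-d/(4t^{32})}\le e^{-4j-2}$.

By Markov's inequality, a random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. This proves (5). ∎

**Three consequences.** Suppose the columns of $\Theta$ are separated unit vectors and (5) holds for $B$. By (4), up to an additive $e^{-2j}$, the value $H_Y(B)$ lies between the integrals over $B$ of
$$1-1.1S+0.45S^2-\zeta/10\qquad\text{and}\qquad1-0.9S+0.55S^2+\zeta/10.$$
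The first expression is always at least $0.3$. Thus
$$H_Y(B)\ge0.3\,\gamma(B)-e^{-2j}.\tag{6}$$
If every $a\in B$ satisfies all the constraints $\langle a,\theta_l\rangle\le t$, then $S\le\zeta$ on $B$, and
$$H_Y(B)\ge(1-2\zeta)\gamma(B)-e^{-2j}.\tag{7}$$
Finally, take $B=\mathbb R^d$. For $l\ne l'$, separation gives
$$\gamma\big(\langle a,\theta_l\rangle>t,\ \langle a,\theta_{l'}\rangle>t\big)\le e^{-t^2/(2-1/k)}\le e^{-t^2/2-t}.$$
With (3), this yields $\mathbb ES^2\le n\bar w+n^2(e^{-t^2/2-t}+4^{-r})\le1.01n\bar w$. Since $\mathbb ES=n\bar w$,
$$H_Y(\mathbb R^d)\le1-n\bar w/4.\tag{8}$$

**Proof of Proposition 1.** Call a set *light* if $\gamma(B)\ge e^{-j}$, and *heavy* otherwise. A player with a heavy set has revealed more than $j$ nats. Define
$$\Psi_Y(B)=\begin{cases}H_Y(B),&B\text{ light},\\ \gamma(B)/4,&B\text{ heavy},\end{cases}\qquad W_Y(v)=\prod_{i=1}^N\Psi_Y(B_i(v)).$$

*Step 1: the potential cannot grow.* Fix any $Y$, and call a set *regular* if it satisfies (6). Every regular set has $\Psi_Y(B)\ge\gamma(B)/4$.

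Suppose a regular set $B$ splits into regular parts $B'$ and $B''$. If $B$ is heavy, then $\Psi_Y$ is additive on this split. If $B$ is light, then (6) gives
$$\Psi_Y(B')+\Psi_Y(B'')\le H_Y(B)+2e^{-2j}\le(1+8e^{-j})\Psi_Y(B).$$

Call a node regular if $\mathbb R^d$ is regular and so are both parts of every split at its strict ancestors. Regular nodes form a subtree on which $W_Y\ge0$. When $\mathbb R^d$ is regular, induction on depth gives
$$\sum_{v\text{ regular leaf}}W_Y(v)\le(1+8e^{-j})^{e^{2t^2}}H_Y(\mathbb R^d)^N\le2H_Y(\mathbb R^d)^N.\tag{9}$$

*Step 2: a certificate forces the potential to be large for many $Y$.* Let $\mathcal G$ be the set of certifying leaves with $P(v)\ge e^{-b}/100$. The other certifying leaves have total probability at most $1/100$. A leaf in $\mathcal G$ has at most $(b+5)/j$ heavy factors.

For $v\in\mathcal G$, let $\Theta(v)$ have its separated vectors as columns. Let $E_v$ be the set of $Y$ for which (5), with this $\Theta(v)$, holds for $\mathbb R^d$ and for both parts of every split on the path to $v$. These are at most $2e^{2t^2}+1$ fixed sets. By Lemma 4, $E_v$ has probability at least $1/2$ under $\mathbb Q_v=\mathcal N(\Theta(v),I/D)$.

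Let $\mathbb Q_0=\mathcal N(0,I/D)$. We have $\mathbb E_{\mathbb Q_0}(d\mathbb Q_v/d\mathbb Q_0)^2=e^{nD}$, so Cauchy–Schwarz gives
$$\mathbb Q_0(E_v)\ge e^{-nD}/4.\tag{10}$$
If $Y\in E_v$, then $v$ is regular. Applying (7) to its light factors,
$$W_Y(v)\ge P(v)\,4^{-(b+5)/j}(1-2\zeta-e^{-j})^N\ge\tfrac12P(v)\,4^{-(b+5)/j}.\tag{11}$$
Moreover, (3), (6) and (8) give $0<H_Y(\mathbb R^d)^N\le e^{-nM/4}$.

*Step 3: averaging.* Combining (9) and (11), every $Y$ satisfies
$$\sum_{v\in\mathcal G:\ Y\in E_v}P(v)\le4\cdot4^{(b+5)/j}e^{-nM/4}.$$
Integrate against $\mathbb Q_0$ and use (10). Since $D=M/10$ and $b/j=nM/20$,
$$\sum_{v\in\mathcal G}P(v)\le16\cdot4^{5/j}\exp\Big(nM\Big(\frac1{10}+\frac{\log4}{20}-\frac14\Big)\Big)\le\frac1{100}.$$
This proves the proposition. ∎

### B.5 Proof of Theorem 3

Suppose the algorithm makes at most $T=md^2/k^{43}$ expected queries on every instance. We construct a protocol that contradicts Proposition 1.

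**From samples to separated deep directions.** Fix $A$ as in Lemma 3. In the total variation case, take $n=m$. By Lemma 3 and a union bound, all $m$ output directions are deep and separated with probability at least $0.74$.

In the effective-sample case, take $n=\lfloor m/10^4\rfloor$ and draw $2n$ points independently from $\hat\mu$. Testing the indicator of non-deep directions shows that each point fails to be deep with probability at most $m^{-1/2}+200e^{-d/(2t^2)}\le1/100$.

To obtain separation, test $\varphi(x)=\cos(\sqrt{2k}\langle G,\theta(x)\rangle+U)$, where $U$ is uniform on $[0,2\pi]$. Averaging over $G$ and $U$ gives
$$\mathbb E\,\varphi(x)\varphi(x')=\tfrac12\mathsf K(x,x'),\qquad\mathsf K(x,x')=e^{-2k(1-\langle\theta(x),\theta(x')\rangle)}.$$
For each such $\varphi$ we have $\mathbb E(\int\varphi\,d\hat\mu)^2\le2/m+2(\int\varphi\,d\pi)^2$. Averaging this inequality and applying Lemma 3,
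$$\tfrac12\,\mathbb E\iint\mathsf K\,d\hat\mu\,d\hat\mu\le\frac2m+e^{-k}+200^2e^{-d/10}\le\frac3m.$$
A given pair thus has inner product above $1-1/k$ with probability at most $6e^2/m$.

Delete every non-deep point and one point from each such pair. The expected number deleted is at most $0.03n$. With probability at least $0.97$, at least $n$ separated deep directions remain.

**Simulating the oracles.** To answer a membership query at $x$, ask the players in order whether $|\langle a_i,x\rangle|>t$, stopping at the first yes. The fixed rescaling of $K_A$ in Lemma 3 is public.

For a score query, put $\delta=e^{-k^2}$. If $|x|\ge8$, then $s_A(x)=-d^2(|x|-4)$ is public. Otherwise, scan the multiples of $\delta$ in $[0,d^2]$ from the top. At each level, ask the players in order whether $(d/t)|\langle a_i,x\rangle|$ reaches that level, and stop at the first yes. This determines the rounded score whenever $A$ is as in Lemma 3.

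Each of these subprotocols has depth and number of leaves at most $N(d^2/\delta+1)+1\le e^{t^2}$. A vote is simulated by two score queries and a public random number, with total variation error at most $\delta$.

**Conclusion.** Simulate the algorithm with public randomness, and abort if it exceeds $100T$ queries. Then test each of the at most $2n$ candidate directions for being deep, using the membership subprotocol.

Atypical $A$, truncation and rounding of votes each lose at most $0.01$ in probability. The protocol therefore reaches a certifying leaf with probability greater than $1/2$. Fix the public randomness so that this remains true.

The resulting tree has depth at most $(200T+2n)e^{t^2}\le e^{2t^2}$. Since $n\ge m/(2\cdot10^4)$ and $t=4k$ is large, the logarithm of its number of leaves is at most
$$(200T+2n)\,t^2\le\frac{nd^2}{20t^{40}}.$$
This contradicts Proposition 1. Hence some instance requires more than $md^2/k^{43}$ expected queries. ∎
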